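# Invariant Random Features Generated from Noise on Hyperbolic Space Are Gaussian When Their Spectrum Is Singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random Fourier feature is bounded, and its law is invariant under the motions of Euclidean space. The hyperbolic Laplacian (HyLa) features of Yu and De Sa respect isometries only through their kernel. We study features for the same kernels whose whole law is invariant, within the class of *noise-generated* features: arbitrary equivariant functions of white noise and their limits in distribution. In Euclidean space this class contains the cosine. On hyperbolic space of any dimension $n\ge2$, we prove that a HyLa kernel forces all its noise-generated features to be Gaussian if and only if its frequency distribution is singular. In particular, at a single frequency the only such feature is the infinitely wide HyLa layer. We also prove a dimension-free estimate. If the frequencies have root mean square at most $\varepsilon(n-1)$, the value of a noise-generated feature at a point is within $O(\varepsilon\log(1/\varepsilon))$ of a Gaussian on smooth bounded test functions. This rate is optimal up to the logarithm. For atomic frequency distributions, Gaussianity holds on every symmetric space of noncompact type.

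## 1 Introduction

The isotropic random Fourier feature $\sqrt2\cos(\langle w,x\rangle+b)$ of Rahimi & Recht (2007) has two kinds of symmetry. Its kernel depends only on distance, and its entire law is unchanged by a rigid motion. The second property is stronger. It means that a model built on these features, linear or not, has the same distribution wherever the data are placed.

Yu & De Sa (2023) proposed to encode a hyperbolic prior through one random feature map that respects isometries. Their HyLa features are Laplace eigenfunctions and have the first kind of symmetry. They lack the second: a HyLa wave is bounded by $1$ at the origin and can reach $e^{(n-1)r/2}$ at distance $r$. A normalized sum of infinitely many HyLa waves restores invariance, but the result is a Gaussian field. It is unbounded, and its square has four times the variance of the squared cosine feature.

One might hope that a better nonlinear construction exists. A general way to build an invariant field is to apply an equivariant map to independent noise. This covers equivariant networks of any depth with noise as input. In Euclidean space it also produces the cosine as a limit: divide space into large random cells and draw an independent cosine in each.

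In this paper, we show that on hyperbolic space every such construction of an eigenfunction with a given HyLa frequency and finite variance ends in the Gaussian field. Our contributions are as follows:

- In Section 4 we determine exactly which HyLa kernels force their noise-generated features to be Gaussian. They are those with singular frequency distribution. No moment beyond the second is assumed. For atomic distributions we extend Gaussianity to all symmetric spaces of noncompact type.
- In the same section we give a nearly optimal, dimension-free estimate for the one-point law when the frequencies are small compared with $n$. It covers the normal frequency distributions used by Yu and De Sa.
- In Section 5 we deduce lower bounds on the range and the estimator variance of noise-generated features.

## 2 Related Work

**Random features.** Yu & De Sa (2023) computed the kernels of HyLa and suggested extensions to symmetric spaces. Azangulov et al. (2024) developed such features on noncompact symmetric spaces and showed that their estimator variance is unbounded over the space. These works analyze particular constructions, while our results constrain a whole class.

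**Gaussian waves.** Our closest predecessor is Backhausz & Szegedy (2019). They proved that almost eigenvectors of random regular graphs are locally Gaussian. It follows that a finite-variance eigenvector process on a regular tree that is a limit of factors of i.i.d. is Gaussian. Their proof treats one eigenvalue and uses entropy inequalities obtained by counting graphs. We know of no comparable random model for hyperbolic manifolds of dimension $n\ge3$, and our proof needs none.

Gaussian waves on trees were constructed from noise by Csóka et al. (2015). Backhausz & Virág (2017) described the spectral measures of factors of i.i.d. on graphs. Abért et al. (2018) studied Gaussian waves on symmetric spaces and conjectured that they describe eigenfunctions of large expanding manifolds. That conjecture concerns a different class of fields, and we do not prove it. Wang & Zhang (2026) showed that curvature forces cubic moments of eigenfunctions on surfaces to decay at high frequency. Our rigidity theorem determines the full law at a fixed frequency.

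**Spectral rigidity and methods.** Foiaş & Strătilă (1968) proved that an ergodic stationary sequence is Gaussian if its spectral measure is continuous and carried by a symmetrized Kronecker set. For noise-generated features on hyperbolic space, every null set has this effect. We use the martingale embedding approach to normal approximation (Nualart & Peccati, 2005; Eldan et al., 2020), Fell's absorption principle, and Margulis's thickening argument for horospheres (see Eskin & McMullen, 1993).

## 3 Background

**Hyperbolic space.** Let $d=n-1\ge1$. We use the half-space $\mathbb H_n=\{(u,y):u\in\mathbb R^d,\ y>0\}$ with origin $o=(0,1)$. Let $G$ be its connected isometry group and $K$ the stabilizer of $o$. Write $d\theta$ for the Haar probability on $K$. With $D=y\partial_y-d/2$ and $X_i=y\partial_{u_i}$, which are skew-adjoint on $L^2(\mathbb H_n)$, the shifted Laplacian is
$$L:=-\Delta-\tfrac{d^2}{4}=-D^2-\textstyle\sum_iX_i^2 .$$

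**HyLa kernels.** A HyLa wave is $x\mapsto y(\theta x)^{d/2}\cos(\lambda\log y(\theta x)+b)$, with $\theta\in K$ and $b$ uniform. Draw $\lambda$ from an even probability measure $\rho$ on $\mathbb R$ and multiply the wave by $\sqrt2$. The resulting kernel is
$$k_\rho=\int\varphi_\lambda\,d\rho(\lambda),\qquad \varphi_\lambda(o,x)=\int_K y(\theta x)^{d/2+i\lambda}\,d\theta ,$$
where $\varphi_\lambda$ depends only on the distance $r$ between its arguments. We use the following standard facts (Helgason, 1984).

- We have $|\varphi_\lambda|\le\varphi_0\le C_n(1+r)e^{-dr/2}$.
- The spectrum of $L$ is $[0,\infty)$ and is absolutely continuous. Averaging over spheres of radius $r$ is the operator $\varphi_{\sqrt L}(r)$.
- The transform $\hat\kappa(\lambda)=\int\kappa(x)\varphi_\lambda(o,x)\,dx$ maps radial $L^2$ functions unitarily onto the even $L^2$ functions of a measure equivalent to Lebesgue measure.
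- Transforms of radial $C_c$ functions are dense among even $C_0$ functions. Hence $k_\rho$ determines $\rho$, and pointwise convergence $k_{\rho_j}\to k_\rho$ implies weak convergence $\rho_j\to\rho$.

**White noise.** Let $W$ be Gaussian white noise on $G\times[0,1]$, generating a probability space $\Omega$. This includes white noise on $\mathbb H_n$ with any countable number of channels. Translating $W$ on the left by $g\in G$ defines an operator $U_g$ on random variables. We regard the coordinate $t\in[0,1]$ as time.

**Theorem 3.1** (Itô; Dambis–Dubins–Schwarz; Burkholder–Davis–Gundy; see Revuz & Yor, 1999, Chapters IV and V). *Every centered $F\in L^2(\Omega)$ is $\int a_F(g,t)\,W(dg,dt)$ for a unique square-integrable predictable $a_F$. Put $[F,F']=\int a_Fa_{F'}\,dg\,dt$. Then $\mathbb E[F,F']=\mathbb EFF'$ and $\mathbb E([F,F]^2)\le C\,\mathbb EF^4$. On an extension of $\Omega$ there is a Brownian motion $\beta$ such that $[F,F]$ is a stopping time and $F=\beta_{[F,F]}$.*

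By Itô's formula, if $h'$ is $1$-Lipschitz and $R,R'$ are integrable stopping times, then
$$|\mathbb Eh(\beta_R)-\mathbb Eh(\beta_{R'})|\le\tfrac12\mathbb E|R-R'|.\tag{1}$$

## 4 Gaussian Rigidity: Invariant Features from Noise

A *feature with kernel $k$* is a real random field with $\mathbb Ef(x)f(x')=k(x,x')$. A *factor of noise* is a field $f(go)=U_gF$, where $F$ is any $K$-invariant real random variable on $\Omega$. A field is **noise-generated** if it is the limit, in finite-dimensional distributions, of a sequence of factors of noise. Its law is then $G$-invariant. We assume no smoothness, locality or moment bound for the approximating factors.

Let $\mathcal G_\rho$ be the centered Gaussian field with kernel $k_\rho$. By the central limit theorem, it is the limit of normalized sums of independent HyLa waves.

**Theorem 4.1.** *Let $n\ge2$ and let $\rho$ be an even probability measure on $\mathbb R$. The field $\mathcal G_\rho$ is noise-generated. It is the only noise-generated feature with kernel $k_\rho$, up to equality in law, if and only if $\rho$ is singular with respect to Lebesgue measure.*

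An invariant random eigenfunction with eigenvalue $\lambda^2+d^2/4$ and unit second moment has kernel $\varphi_\lambda$. So the Gaussian wave is the only one that is noise-generated.

The noise hypothesis cannot be removed. Take an eigenfunction of a closed hyperbolic manifold with eigenvalue at least $d^2/4$, and lift it using a uniformly random frame. This gives a bounded invariant feature with kernel $\varphi_\lambda$. By the theorem, no factors of noise converge to it.

The proof studies the response of the feature to the noise at one location. This response is a square-integrable function on $\mathbb H_n$. As the spectrum becomes singular, the response becomes locally constant along horospheres, like a HyLa wave. Equidistribution of horospheres then makes the quadratic variation deterministic.

An absolutely continuous $\rho$ admits non-Gaussian features. In high dimension, their one-point laws are still close to Gaussian. Let $Z$ be standard normal.

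**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\varepsilon\le\frac12$. Let $f$ be a noise-generated feature with kernel $k_\rho$, where*
$$\int\min(1,\lambda^2/d^2)\,d\rho(\lambda)\le\varepsilon^2 .\tag{2}$$

1. *There is $\sigma\in[0,1]$ such that $|\mathbb Eh(f(x))-\mathbb Eh(\sigma Z)|\le C\varepsilon\log(1/\varepsilon)$ whenever $|h|\le1$ and $h'$ is $1$-Lipschitz.*
2. *If $\mathbb Ef(x)^4\le m_4<\infty$, then $|\mathbb Eh(f(x))-\mathbb Eh(Z)|\le C\varepsilon\log(m_4/\varepsilon)$ whenever $h'$ is $1$-Lipschitz.*

For the choice $\rho=\mathcal N(0,s^2)$ of Yu and De Sa, condition (2) holds with $\varepsilon=s/(n-1)$.

**Symmetric spaces.** The definitions apply to any $G/K$, where $G$ is a connected semisimple Lie group with finite center and no compact factors, and $K$ is maximal compact. Frequencies now lie in the dual $\mathfrak a^*$ of a maximal flat. Examples include products of hyperbolic spaces and positive definite matrices of determinant one.

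**Theorem 4.3.** *On such a space, let $\rho$ be a purely atomic, Weyl-invariant probability measure on $\mathfrak a^*$. Every noise-generated feature with kernel $\int\varphi_\lambda\,d\rho$ is centered Gaussian.*

The three theorems are proved in Appendices A, B and C, respectively.

## 5 Rigidity for Kernel Estimation

Independent copies of $f(x)f(x')$ are averaged to estimate the kernel. For the Euclidean cosine, $|f|\le\sqrt2$ and $\operatorname{Var}(f(x)^2)=\frac12$. For singular $\rho$, Theorem 4.1 shows that every noise-generated feature is unbounded and has estimator variance exactly $1+k_\rho(x,x')^2$. Theorem 4.2 gives a quantitative counterpart.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.2,*
$$\operatorname{Var}(f(x)^2)\ge2-C\varepsilon\log^2(1/\varepsilon),\qquad \|f(x)\|_\infty\ge\sqrt{2\log(1/\varepsilon)}-C .$$

Thus, for $\rho=\mathcal N(0,s^2)$ with $s$ fixed, no noise-generated features are bounded uniformly in the dimension.

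**Sharpness.** Let $\mathcal G$ be a Gaussian factor of noise with unit variance and frequencies in $[-\gamma,\gamma]$. Put $f=H(\mathcal G)/\|H(Z)\|_2$, where $\mathbb EH(Z)=0$. Since $\mathcal G(x)$ and $\nabla\mathcal G(x)$ are independent, the frequency distribution of $f$ satisfies
$$\int\frac{\lambda^2}{d^2}\,d\rho=\frac{\mathbb E|\nabla f|^2}{d^2}-\frac14\ \longrightarrow\ \frac14\left(\frac{\mathbb EH'(Z)^2}{\mathbb EH(Z)^2}-1\right)\qquad(\gamma\to0).$$

For $H(z)=z+\delta(z^2-1)$ with small $\delta>0$, we may take $\varepsilon=\delta$. Here $\mathbb E\sin f(x)=-e^{-1/2}\delta+O(\delta^2)$, while $\mathbb E\sin(\sigma Z)=0$. So the rate in Theorem 4.2 is optimal up to the logarithm.

If $H$ clips to $[-A,A]$, we may take $\varepsilon=Ce^{-A^2/4}$. This gives features with $\|f(x)\|_\infty\le2\sqrt{\log(1/\varepsilon)}+C$. So the range bound is asymptotically optimal within a factor $\sqrt2$, over the kernels satisfying (2).

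## 6 Conclusion

For noise-generated features on hyperbolic space, a singular frequency distribution determines the entire law. Frequencies that are small compared with the dimension make the one-point law nearly Gaussian. A bounded feature at a single frequency must therefore either give up invariance of its law or use structure that noise cannot approximate, such as a lattice. Two questions remain: (1) whether Theorem 4.2 has a dimension-free version for joint laws, and (2) which non-atomic frequency distributions are rigid in higher rank.

## Appendix A. Theorems

Identify $(u,y)\in\mathbb H_n$ with the isometry $(u',y')\mapsto(u+yu',yy')$. These isometries form a group $S$. Haar measure on $G=SK$ is $ds\,d\theta$, where $ds$ is hyperbolic volume. Put $\mathbf n_v=(v,1)$ and $\mathbf a_\tau=(0,e^\tau)$. The subgroup $N=\{\mathbf n_v\}$ is normal in $S$, and $\mathbf a_\tau\mathbf n_v\mathbf a_{-\tau}=\mathbf n_{e^\tau v}$.

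Let $\mathcal E=L^2(\Omega\times[0,1])$. For $s\in S$ and $\eta\in L^\infty(\Omega)$, define operators on $L^2(\mathbb H_n;\mathcal E)$ by
$$(V_s\psi)(x)=y(s)^{-d/2}\psi(xs),\qquad(M_\eta\psi)(x)=(U_x\eta)\,\psi(x).$$
Then $V$ is a unitary representation of $S$ with generators $D$ and $X_i$, and $V_sM_\eta V_s^{-1}=M_{U_s\eta}$.

For $e,e'\in\mathcal E$, write $e\cdot e'=\int_0^1ee'\,dt\in L^1(\Omega)$. Define
$$T\Phi=\int_GU_g^{-1}\Phi(g)\,dg .$$
This is a contraction from $L^1(G;L^1(\Omega))$ to $L^1(\Omega)$. It carries right translation by $g$ to $U_g$.

**Lemma A.1** (Response function). *There is a linear isometry $F\mapsto\psi_F$ from the centered part of $L^2(\Omega)$ into $L^2(G;\mathcal E)$ such that*
$$\psi_{U_gF}(g')=\psi_F(g'g),\qquad[F,F']=T(\psi_F\cdot\psi_{F'}).$$
*Let $f$ be a centered factor of noise with unit variance. Then $\psi=\psi_{f(o)}$ is a function on $\mathbb H_n$. The kernel of $f$ is $k_\rho$, where $\rho$ is the symmetrized spectral measure of $\sqrt L$ at $\psi$. For $\eta\in L^\infty(\Omega)$,*
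$$\mathbb E\big(\eta\,[f(o),f(x)]\big)=\int_Ky(\theta x)^{d/2}\,\langle M_{U_\theta\eta}\psi,V_{\theta x}\psi\rangle\,d\theta .\tag{3}$$

*Proof.* Translations preserve the filtration, so uniqueness in Theorem 3.1 gives $a_{U_gF}(g')=U_ga_F(g^{-1}g')$. Set $\psi_F(g)=U_ga_F(g^{-1})$. The isometry and the two identities follow by substitution, since $G$ is unimodular.

As $f(o)$ is $K$-invariant, $\psi$ descends to $G/K$. The left side of (3) equals
$$\int_G\mathbb E\big((U_g\eta)\ \psi(go)\cdot\psi(gx)\big)\,dg .$$
Writing $g=s\theta$ gives (3). For $\eta=1$, this is the inner product of $\psi$ with its spherical average, which identifies the kernel. ∎

Thus the centered part of $L^2(\Omega)$ embeds in a multiple of the regular representation. For such representations, Cowling et al. (1988) proved the following bound. If the $K$-translates of a centered $\eta$ span a space of dimension at most $q$, then
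$$|\langle U_g\eta,\eta\rangle|\le q\,\|\eta\|_2^2\,\varphi_0(o,go).\tag{4}$$

**Lemma A.2** (Choice of approximants). *A noise-generated feature $f$ with kernel $k_\rho$ is a limit of centered, unit-variance factors $f_j$ with kernels $k_{\rho_j}$ such that:*

- *$\rho_j\to\rho$ weakly;*
- *the sequences $f_j(o)^2$ and $[f_j(o),f_j(o)]$ are uniformly integrable;*
- *$\mathbb Ef_j(o)^4\to\mathbb Ef(o)^4$, if the latter is finite.*

*Proof.* The kernel vanishes at infinity. Averaging $f$ over many distant points therefore shows that $\mathbb Ef=0$.

Take any approximating factors and clip the $j$th at level $A_j$. If $A_j\to\infty$ slowly enough, second moments converge, and so do fourth moments when finite. Together with convergence in law, this makes the squares uniformly integrable. Hence all means and covariances converge. After centering and rescaling, we have $k_{\rho_j}\to k_\rho$ pointwise, so $\rho_j\to\rho$.

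Given $\gamma>0$, write $f_j(o)=F_j+F_j'$, with both terms centered, $F_j$ bounded uniformly in $j$, and $\|F_j'\|_2\le\gamma$. Then
$$[f_j(o),f_j(o)]\le2[F_j,F_j]+2[F_j',F_j'].$$
The first term is bounded in $L^2$ by Theorem 3.1. The second has mean at most $2\gamma^2$. This proves uniform integrability. ∎

**Lemma A.3** (Horospherical invariance). *Let $\psi_j$ be the response functions of these factors. Then $\sup_j\|V_s\psi_j-\psi_j\|\to0$ as $s$ tends to the identity. If $\rho$ is singular, then $\|V_{\mathbf n_v}\psi_j-\psi_j\|\to0$ for every $v$.*

*Proof.* We have $\langle L\psi,\psi\rangle=\|D\psi\|^2+\sum_i\|X_i\psi\|^2$. Splitting $\psi_j$ at frequency $\Lambda$ gives
$$\|V_{(u,y)}\psi_j-\psi_j\|\le(|u|+|\log y|)\Lambda+2\rho_j(|\lambda|>\Lambda)^{1/2}.$$
Tightness of $(\rho_j)$ proves the first claim.

For the second, use the unitary substitution
$$\psi(u,y)=(2\pi)^{-d/2}y^{d/2}\int e^{i\langle u,\xi\rangle}\,w\big(\xi,\log(|\xi|y)\big)\,d\xi .$$
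It turns $L$ into $L_0=-\partial_\tau^2+e^{2\tau}$, acting in the second variable of $w$. In particular, $L_0$ has absolutely continuous spectrum. The operator $V_{\mathbf n_v}-1$ becomes multiplication by $\exp(ie^\tau\langle v,\xi\rangle/|\xi|)-1$. This has modulus at most $(2+|v|)b(\tau)$, where $b=\min(1,e^\tau)$.

The operator $b\,\mathbf 1_{[0,\Lambda]}(\sqrt{L_0})$ is compact on $L^2(\mathbb R)$. Indeed, unit vectors in this spectral subspace satisfy $\|w'\|^2+\|e^\tau w\|^2\le\Lambda^2$. This gives local compactness and controls the right tail, while $b$ controls the left tail.

For $O\subset(-\Lambda,\Lambda)$ with Lebesgue measure $|O|\to0$, absolute continuity gives $\mathbf 1_O(\sqrt{L_0})\to0$ strongly. By compactness, $\|b\,\mathbf 1_O(\sqrt{L_0})\|\to0$.

Fix $\gamma>0$. Since $\rho$ is singular, there are $\Lambda$ and symmetric open sets $O\subset(-\Lambda,\Lambda)$ of arbitrarily small measure with $\rho(O)>1-\gamma$. For each such set, $\liminf_j\rho_j(O)\ge1-\gamma$. Therefore
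$$\limsup_j\|V_{\mathbf n_v}\psi_j-\psi_j\|\le2\sqrt\gamma+(2+|v|)\,\|b\,\mathbf 1_O(\sqrt{L_0})\|.$$
Let $|O|\to0$ and then $\gamma\to0$. ∎

**Lemma A.4** (Equidistribution). *Let $G$ act continuously on a compact metric space $\mathcal Z$, preserving a probability measure $\mu$, and put $U_g\zeta=\zeta\circ g^{-1}$. Let a Hilbert space carry a unital $*$-representation $M$ of $C(\mathcal Z)$ and a strongly continuous unitary representation $V$ of $S$, with $V_sM_\zeta V_s^{-1}=M_{U_s\zeta}$. Let $\psi$ be an $N$-fixed unit vector, and define a measure by $m(\zeta)=\langle M_\zeta\psi,\psi\rangle$. Assume:*

1. *every $K$-finite $\zeta\in C(\mathcal Z)$ with $\mu(\zeta)=0$ satisfies $|\mu(\bar\zeta\,U_g\zeta)|\le C_\zeta\varphi_0(o,go)$;*
2. *the spectral measure of $\psi$ for the group $V_{\mathbf a_\tau}$ is singular;*
3. *the measure $\bar m=\int_K\theta_*m\,d\theta$ is absolutely continuous with respect to $\mu$.*

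*Then, for every $\zeta\in C(\mathcal Z)$ with $\mu(\zeta)=0$, the vector $M_\zeta\psi$ is orthogonal to all $N$-fixed vectors.*

*Proof.* By density we may assume that $\zeta$ is $K$-finite. Let $\zeta_\tau$ be the average of $U_{\mathbf n_v}\zeta$ over $|v|\le e^\tau$. If $\psi'$ is $N$-fixed, then $\langle M_\zeta\psi,\psi'\rangle=\langle M_{\zeta_\tau}\psi,\psi'\rangle$. It therefore suffices to show that $\zeta_\tau\to0$ $m$-almost everywhere.

*Step 1: a set of large averages.* The measure $m$ is $N$-invariant. By Wiener's pointwise ergodic theorem for averages over balls, $\zeta_\tau$ converges $m$-almost everywhere. Suppose the limit is not almost everywhere zero.

Let $p$ be a $K$-invariant Borel version of $d\bar m/d\mu$. The measures $m$ and $\bar m$ agree on $K$-invariant sets, so $p$ is finite $m$-almost everywhere. Hence there are $\delta,\tau_0,A>0$ such that
$$Y=\{p\le A\}\cap\{|\zeta_\tau|\ge\delta\text{ for all }\tau\ge\tau_0\}$$
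has $m(Y)>0$.

*Step 2: thickening.* For $\tau\ge0$ put
$$\zeta_\tau'=U_{\mathbf a_{-\tau}}\zeta_\tau=\operatorname*{avg}_{|v|\le1}U_{\mathbf n_v}U_{\mathbf a_{-\tau}}\zeta .$$
We claim that $\sup_{\tau\ge0}\|U_g\zeta'_\tau-\zeta'_\tau\|_\infty\to0$ as $g$ tends to the identity.

Write $gv$ for the Möbius action on the boundary $\mathbb R^d$. For small $g$ and $|v|\le1$, we have $g\mathbf n_v=\mathbf n_{gv}q$, where $q$ is close to the identity and fixes the boundary point $0$. Thus
$$U_gU_{\mathbf n_v}U_{\mathbf a_{-\tau}}\zeta=U_{\mathbf n_{gv}}U_{\mathbf a_{-\tau}}U_{\mathbf a_\tau q\mathbf a_{-\tau}}\zeta .$$
The element $q$ is a product of a rotation, a dilation and an element of the opposite horospherical group. Conjugation by $\mathbf a_\tau$ fixes the first two and contracts the third. So $\mathbf a_\tau q\mathbf a_{-\tau}$ is close to the identity, uniformly in $\tau\ge0$.

Also, $v\mapsto gv$ is $C^1$-close to the identity. It changes the uniform measure on the unit ball by a small amount in total variation. This proves the claim.

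*Step 3: returns are rare.* The distance from $o$ to $\mathbf n_vo$ is $2\operatorname{arsinh}(|v|/2)$, so $\varphi_0(o,\mathbf n_vo)\le C(1+|v|)^{-1/2}$. Assumption 1 gives
$$\mu(|\zeta'_\tau|^2)=\mu(|\zeta_\tau|^2)\le Ce^{-\tau/2}.$$
Let $B_\tau=K\cdot\{|\zeta'_\tau|\ge\delta\}$. By Step 2, it is covered by finitely many $K$-translates of $\{|\zeta_\tau'|\ge\delta/2\}$, and their number does not depend on $\tau$. Chebyshev's inequality gives $\mu(B_\tau)\le Ce^{-\tau/2}$.

For $\tau\ge\tau_0$ we have $\mathbf a_{-\tau}Y\subset B_\tau$. The set $B_\tau\cap\{p\le A\}$ is $K$-invariant, so
$$m(Y\cap\mathbf a_{-\tau}Y)\le\bar m\big(B_\tau\cap\{p\le A\}\big)\le CAe^{-\tau/2}.$$

*Step 4: contradiction.* Extend $M$ to Borel functions by the spectral theorem, and put $\psi_Y=M_{\mathbf 1_Y}\psi$. For $\tau\ge\tau_0$,
$$|\langle V_{\mathbf a_{-\tau}}\psi_Y,\psi_Y\rangle|=|\langle V_{\mathbf a_{-\tau}}\psi,M_{\mathbf 1_{Y\cap\mathbf a_{-\tau}Y}}\psi\rangle|\le Ce^{-\tau/4}.$$
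This autocorrelation is Hermitian in $\tau$, so it is integrable on $\mathbb R$. Hence $\psi_Y$ has absolutely continuous spectral measure. By assumption 2, it is orthogonal to $\psi$. But $\langle\psi_Y,\psi\rangle=m(Y)>0$. ∎

**Proof of Theorem 4.1.**

*Existence.* If $\rho$ is absolutely continuous, the Plancherel theorem gives a real radial $\kappa\in L^2$ with
$$\int_G\kappa(g^{-1}x)\kappa(g^{-1}x')\,dg=k_\rho(x,x').$$
Integrating $\kappa(g^{-1}x)$ against $W$ realizes $\mathcal G_\rho$ as a factor. A general $\rho$ is a weak limit of absolutely continuous measures, so $\mathcal G_\rho$ is always noise-generated.

*Non-uniqueness.* Suppose $\rho=\rho_{ac}+\rho_s$ with $\rho_{ac}\ne0$, and choose $\kappa$ as above for $\rho_{ac}$. Splitting the time interval gives independent white noises $W_1,W_2,W_3$ on $G$. Fix a real $c\in C_c(G)$ with $\|c\|_2=1$, and set $\xi(g)=W_1(c(g^{-1}\cdot))$. Consider
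$$f(x)=\int_G\kappa(g^{-1}x)\,\xi(g)\,W_2(dg)+\mathcal G_{\rho_s}(x),$$
where the last term is independent and is approximated by factors of $W_3$. This feature is noise-generated and has kernel $k_\rho$.

Given $W_1$, the value $f(o)$ is Gaussian with variance $Q=\rho_s(\mathbb R)+\int\kappa(g^{-1}o)^2\xi(g)^2\,dg$. Moreover,
$$\operatorname{Var}Q=2\iint\kappa(g^{-1}o)^2\kappa(g'^{-1}o)^2\big(\mathbb E\xi(g)\xi(g')\big)^2\,dg\,dg'>0 .$$
So $\mathbb Ef(o)^4=3\mathbb EQ^2>3$, and $f$ is not Gaussian.

*Uniqueness.* Let $\rho$ be singular, and take $f_j$ from Lemma A.2. Fix $x$ and put $\Gamma_j=[f_j(o),f_j(x)]$. We show that
$$\|\Gamma_j-\mathbb E\Gamma_j\|_1\to0 .\tag{5}$$
Suppose instead that this norm is at least $c>0$ along a subsequence.

By tightness of $(\rho_j)$, the maps $x\mapsto f_j(x)\in L^2$ are equicontinuous. Since $\|[F,F']\|_1\le\|F\|_2\|F'\|_2$, the maps $g\mapsto U_g\Gamma_j\in L^1$ are equicontinuous too. Average $U_g\operatorname{sign}(\Gamma_j-\mathbb E\Gamma_j)$ against a fixed continuous probability density supported sufficiently near the identity, and subtract the mean. This gives centered variables $\eta_j$ with
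$$|\eta_j|\le2,\qquad\mathbb E\eta_j\Gamma_j\ge c/2,\qquad\lim_{g\to e}\sup_j\|U_g\eta_j-\eta_j\|_\infty=0 .\tag{6}$$

Let $\mathcal A$ be the unital $C^*$-algebra of bounded sequences in $L^\infty(\Omega)$ generated by the translates of $\eta=(\eta_j)$. It is commutative and separable, and $G$ acts on it norm-continuously. Thus $\mathcal A=C(\mathcal Z)$ for a compact metric $G$-space $\mathcal Z$. Take limits along a free ultrafilter. Then $\mu(\zeta)=\lim\mathbb E\zeta_j$ defines an invariant probability measure with $\mu(\eta)=0$.

The operators $M_\zeta$ and $V_s$ act coordinatewise on the Hilbert ultrapower of the complexification of $L^2(\mathbb H_n;\mathcal E)$. Put $\psi=(\psi_j)$ and restrict to the closed span of the vectors $M_\zeta V_s\psi$. By Lemma A.3, $V$ is strongly continuous there and $\psi$ is $N$-fixed. The integrands in (3) are equicontinuous in $\theta$, so for $\zeta\in\mathcal A$ and every $x'$,
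$$\lim\mathbb E\big(\zeta_j[f_j(o),f_j(x')]\big)=\int_Ky(\theta x')^{d/2}\langle M_{U_\theta\zeta}\psi,V_{\theta x'}\psi\rangle\,d\theta .\tag{7}$$

We check the assumptions of Lemma A.4.

1. Apply (4) to $\zeta_j-\mathbb E\zeta_j$ and take the limit.
2. Let $\nu$ be the spectral measure of $\psi$ for $V_{\mathbf a_\tau}$. It is even because the $\psi_j$ are real. By $N$-invariance, $\langle\psi,V_s\psi\rangle=\int y(s)^{i\lambda}\,d\nu$. Taking $\zeta=1$ in (7) gives $k_\rho=k_\nu$. Hence $\nu=\rho$ is singular.
3. Taking $x'=o$ in (7) gives $\bar m(\zeta)=\lim\mathbb E(\zeta_j[f_j(o),f_j(o)])$. By uniform integrability, for each $\gamma>0$ there is $A$ such that $\bar m(\zeta)\le A\mu(\zeta)+\gamma$ whenever $0\le\zeta\le1$. Hence $\bar m\ll\mu$.

Each $V_s\psi$ is $N$-fixed, because $N$ is normal in $S$. By Lemma A.4, the right side of (7) vanishes for $\zeta=\eta$. This contradicts (6) and proves (5).

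By equivariance, $[f_j(x),f_j(x')]\to k_\rho(x,x')$ in $L^1$ for every pair of points. For a finite real combination $F_j=\sum_ic_if_j(x_i)$, we obtain
$$[F_j,F_j]\to v:=\sum_{i,l}c_ic_lk_\rho(x_i,x_l)\quad\text{in }L^1 .$$
Applying (1) to sine and cosine gives $\mathbb Ee^{iF_j}\to e^{-v/2}$. Thus $f$ has the law of $\mathcal G_\rho$. ∎

## Appendix B. Stability of the Gaussian Law

**Proof of Theorem 4.2.** By Lemma A.2, it suffices to treat centered factors of noise with unit variance. Indeed, the approximants eventually satisfy (2) with $2\varepsilon$, and have fourth moment at most $2m_4$ in part 2. These changes affect only the constants. The conclusions pass to the limit, using a convergent subsequence of the $\sigma$'s in part 1 and uniform integrability in part 2.

Let $\psi$ be the response function. Put $\Phi=\psi\cdot\psi$ and $R=[f(o),f(o)]=T\Phi$. Then $\mathbb ER=1$ and $f(o)=\beta_R$.

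*Step 1: $R$ is almost harmonic.* Put $\psi_1=\mathbf 1_{[0,d]}(\sqrt L)\psi$, which is smooth, and $\Phi_1=\psi_1\cdot\psi_1$. By (2),
$$\|\psi-\psi_1\|\le\varepsilon,\qquad\langle L\psi_1,\psi_1\rangle\le d^2\varepsilon^2,\qquad\|L\psi_1\|\le d^2\varepsilon .$$
In the product rule for $\Delta\Phi_1$, the multiples of $d^2\Phi_1$ cancel:
$$\Delta\Phi_1=-2\psi_1\cdot L\psi_1+2D\psi_1\cdot D\psi_1+2\textstyle\sum_iX_i\psi_1\cdot X_i\psi_1+2d\,\psi_1\cdot D\psi_1 .$$
Hence $\|\Delta\Phi_1\|_1\le6d^2\varepsilon$. Also $\|\Phi-\Phi_1\|_1\le2\varepsilon$. The heat semigroup contracts $L^1$, so
$$\|e^{4\Delta/d^2}\Phi-\Phi\|_1\le24\varepsilon+4\varepsilon=28\varepsilon .$$

Let $p$ be the heat kernel at time $4/d^2$, viewed as a symmetric probability density on $G$. Put $P=\int p(g)U_g\,d g$. Applying $T$ gives
$$\|PR-R\|_1\le28\varepsilon .$$
By Lemma A.1 and $-\Delta\ge d^2/4$, the operator $P$ has norm at most $e^{-1}<\frac12$ on centered $K$-invariant elements of $L^2(\Omega)$.

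*Step 2: $R$ is concentrated.* Let $v\in[0,2]$ be a median of $R$. For $a>0$, let $\eta$ be $R-v$ clipped to $[-a,a]$. Clipping is nondecreasing and $1$-Lipschitz, so
$$\begin{aligned}28a\varepsilon\ge\mathbb E\,\eta(R-PR)&=\tfrac12\int p(g)\,\mathbb E(\eta-U_g\eta)(R-U_gR)\,dg\\&\ge\tfrac12\int p(g)\,\mathbb E(\eta-U_g\eta)^2\,dg\\&=\mathbb E\,\eta(\eta-P\eta)\ \ge\ \tfrac12\operatorname{Var}\eta .\end{aligned}$$
Zero is a median of $\eta$, and a median lies within one standard deviation of the mean. Thus $\mathbb E\eta^2\le2\operatorname{Var}\eta$, which gives
$$\mathbb P(|R-v|\ge a)\le112\,\varepsilon/a .$$
Integrating this bound yields
$$\mathbb E\min(|R-v|,A)\le C\varepsilon\log(A/\varepsilon)\qquad(A\ge1).\tag{8}$$

*Step 3: comparison.* For part 1, put $R'=\min(R,v+1)$ and $\sigma^2=\mathbb ER'\le1$. Then $\mathbb P(R'\ne R)\le112\varepsilon$. By (8) with $A=2$,
$$\mathbb E|R'-\sigma^2|\le2\,\mathbb E|R'-v|\le C\varepsilon\log(1/\varepsilon).$$
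Apply (1) to $R'$ and $\sigma^2$, and use $|h|\le1$ on the event $R'\ne R$.

For part 2, Theorem 3.1 gives $\mathbb E(R-v)^2\le Cm_4$. Taking $A=m_4/\varepsilon$ in (8),
$$\mathbb E|R-1|\le2\,\mathbb E|R-v|\le C\varepsilon\log(A/\varepsilon)+Cm_4/A\le C\varepsilon\log(m_4/\varepsilon).$$
Apply (1) to $R$ and $1$. ∎

**Proof of Corollary 5.1.** Put $\ell=\log(1/\varepsilon)$. For the variance bound we may assume $\mathbb Ef(x)^4\le3$. Define $h$ by $h(0)=h'(0)=0$ and $h''(z)=12\min(z^2,4\ell)$. Then $h(z)\le z^4$ and $\mathbb Eh(Z)\ge3-C\varepsilon$. Part 2 of Theorem 4.2, applied to $h/(48\ell)$, gives $\mathbb Ef(x)^4\ge3-C\varepsilon\ell^2$.

For the range bound we may assume $B=\|f(x)\|_\infty\le\sqrt{2\ell}$, so that $\mathbb Ef(x)^4\le2\ell$. Apply part 2 to $h(z)=\frac12(|z|-B)_+^2$, which vanishes at $f(x)$. This gives
$$c\,e^{-(B+2)^2/2}\le\mathbb Eh(Z)\le C\varepsilon\ell ,$$
and hence $B\ge\sqrt{2\ell}-C$. ∎

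## Appendix C. Symmetric Spaces

**Proof of Theorem 4.3.** Use the Iwasawa decomposition $G=NAK$, with $S=NA$ and $\varrho$ the half-sum of the positive roots. Throughout Appendix A, replace $y(s)^{d/2+i\lambda}$ by $e^{(\varrho+i\lambda)(\log a)}$, where $a$ is the $A$-component of $s$. Fix $H$ in the open positive chamber and put $\mathbf a_\tau=\exp(\tau H)$.

Lemmas A.1 and A.2 and inequality (4) hold with the same proofs. Here $\rho_j$ is the joint spectral measure given by the spherical Plancherel theorem, and $L=-\Delta-|\varrho|^2$ acts as $|\lambda|^2$. Three further steps used the half-space model.

*Horospherical invariance.* Choose orthonormal bases of $\mathfrak a$ and $\mathfrak n$, the latter consisting of root vectors with roots $\alpha_l$. Let $D_i$ and $X_l$ be the corresponding generators of $V$. Then $L=-\sum D_i^2-\sum X_l^2$, which gives the first claim of Lemma A.3 as before.

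The generator $D_H$ satisfies $D_HX_l-X_lD_H=\alpha_l(H)X_l$. For real $\psi$ with bounded spectrum and any real $E$, this gives the classical virial identity
$$\sum_l\alpha_l(H)\|X_l\psi\|^2=-\langle(L-E)\psi,D_H\psi\rangle .$$
Given $\gamma>0$, choose finitely many values $E_i$ of $|\lambda|^2$ that carry $\rho$-mass at least $1-\gamma$. Project $\psi_j$ onto disjoint spectral windows $|L-E_i|<\delta$. All $\alpha_l(H)$ are positive, so each projection $\psi_{j,i}$ satisfies $\sum_l\|X_l\psi_{j,i}\|^2\le C_\gamma\delta$. The remainder has squared norm at most $\gamma+o(1)$. Letting $j\to\infty$, then $\delta\to0$, then $\gamma\to0$ proves the second claim of Lemma A.3.

*Equidistribution.* Let $B$ be the exponential of the unit ball in $\mathfrak n$. In Lemma A.4, average over $N_\tau=\mathbf a_\tau B\mathbf a_{-\tau}$. These sets form an increasing symmetric Følner family, and $|N_\tau^{-1}N_\tau|/|N_\tau|$ is constant. Averages over such a family converge almost everywhere (Tempelman, 1992), which gives Step 1.

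In Step 2, openness of the big Bruhat cell gives the factorization $g\mathbf n=\mathbf n'q$ for small $g$ and $\mathbf n\in B$. Here $q$ is near the identity in the opposite minimal parabolic subgroup, and $\mathbf n\mapsto\mathbf n'$ is $C^1$-close to the identity. Conjugation by $\mathbf a_\tau$ does not expand that subgroup.

For Step 3, $\varphi_0$ decays exponentially in distance. The distance from $o$ to $\exp(X)o$, for $X\in\mathfrak n$, grows at least logarithmically in $|X|$. So $\mathbf n\mapsto\varphi_0(o,\mathbf no)$ belongs to $L^p(N)$ for some finite $p$. Hölder's inequality gives
$$\mu(|\zeta_\tau|^2)\le C|N_\tau|^{-1/p}\le Ce^{-c\tau}.$$
Steps 3 and 4 require only some positive exponential rate.

*Singularity.* Let $\nu$ be the joint spectral measure of the limiting vector $\psi$ under $A$. Formula (7) with $\zeta=1$ shows that the Weyl average of $\nu$ is $\rho$. Hence $\nu$ is purely atomic, and so is its image under $\lambda\mapsto\lambda(H)$. This verifies assumption 2 of Lemma A.4.

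The rest of the uniqueness proof of Theorem 4.1 applies unchanged. ∎
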